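\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\tp}{^{\mathsf T}}

\begin{document}

\title{The Capacity Region of the Gaussian Broadcast Wiretap Channel with Noisy Asymmetric Side Information: Equally Noisy Receivers and a Stronger Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder sends $K$ secret messages over a scalar Gaussian channel perturbed by a Gaussian state vector, which it knows non-causally. Each receiver has its own noisy linear observation of the state, and the eavesdropper has none. Three results are obtained. First, we determine the secrecy capacity region when the receivers have the same channel noise variance and that of the eavesdropper is no larger. It is the convex hull of a union of dirty-paper regions of a virtual multi-antenna broadcast channel whose input is a part of the state. It is achieved with strong secrecy, even against a noiseless eavesdropper. Second, for arbitrary noise variances, the same formula gives the region up to a total rate gap that depends only on the ratios of these variances. Third, we evaluate the exact region in two examples. For one receiver and a scalar state the capacity has a closed form, and with noisy side information the cost of secrecy stays bounded away from zero however strong the state is. For two or more receivers, each observing one of several independent states of equal variance, this cost vanishes as the variance grows.
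\end{abstract}

\section{Introduction}\label{sec:intro}

Since the work of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, it is known that no secret message can be sent over a channel without state if the receiver is degraded with respect to the eavesdropper. A state known at the encoder, in the sense of \cite{GP}, changes the picture. Without a secrecy constraint, an additive Gaussian state is neither a loss nor a gain, for one receiver \cite{Costa} or several \cite{SS}. With a secrecy constraint it becomes a resource. Achievable rates were given in \cite{MVL,CV}. They were improved in \cite{CE}, where a key is extracted from a state known at both ends, and in \cite{GCP}. For several receivers, capacity results are available for the multi-antenna channel without state \cite{EU}, and for a common message protected by independent keys \cite{SKP}.

Our starting point is the paper of Le Treust, Zaidi and Lasaulce \cite{LZL}. They consider a broadcast wiretap channel in which the encoder knows the whole state and each of two receivers knows a different part of it. From an inner bound they draw two conclusions for Gaussian channels: strong perturbations can compensate for the eavesdropper, and side information at the decoder increases the secrecy rate. In their model, however, a receiver knows a real Gaussian variable exactly, and the digits of this variable form a secret key of unlimited rate. We ask what asymmetric side information is worth when it has finite accuracy. Our model extends their Gaussian model in two respects.
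\begin{itemize}
\item Each receiver observes its part of the state through Gaussian noise. Exact knowledge is a special case.
\item The number of receivers and the dimension of the state are arbitrary. No ordering is assumed between the observations of the state.
\end{itemize}
We find the capacity region when the receivers have a common channel noise variance and the eavesdropper's channel is at least as good. In this regime, all secrecy is due to the side information.

The closest capacity results that we know concern one receiver, and side information that does not enter the channel. Prabhakaran, Eswaran and Ramchandran \cite[Prop.~4]{PER} solve the scalar Gaussian case of that problem. Goldfeld, Cuff and Permuter \cite{GCP} solve the discrete case with a less noisy eavesdropper. Watanabe and Oohama \cite{WO} find the rate of a single key generated from vector Gaussian sources over a public link. Two further difficulties arise here. The state is added to the signal, so the eavesdropper observes the very source from which secrecy is drawn. Moreover, several receivers with incomparable observations compete for this source.

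Our code has a public inner layer that carries no message, as in \cite{GCP}, and is analyzed by soft covering \cite{Cuff,SCP}. Our converse uses the channel enhancement method of Weingarten, Steinberg and Shamai \cite{WSS}; see also \cite{LV,WO}. What is new, to our knowledge, is the reduction of the problem to a virtual broadcast channel under an entropy constraint, and the decomposition of the state (Lemma~\ref{lem:dec}) which shows that this reduction loses nothing.

Sec.~\ref{sec:model} contains the model and the main result, Theorem~\ref{th:main}. It is interpreted in Sec.~\ref{sec:interp} and proved in Sec.~\ref{sec:proof}. In Sec.~\ref{sec:examples} we apply it to the two Gaussian examples of \cite{LZL}. Arbitrary noise variances are treated in Sec.~\ref{sec:general}, and Sec.~\ref{sec:conclusion} concludes.

\section{Channel model}\label{sec:model}

Logarithms are natural and all Gaussian variables are centered. We write $X^n=(X(1),\ldots,X(n))$ for a sequence, $|D|$ for a determinant, $\preceq$ for the positive semidefinite order, and $\text{co}$ for the convex hull.

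The state $S\sim\mc N(0,Q)$ takes values in $\R^d$, with $Q\succ0$. The input $X$ is a real number. For a fixed $g\in\R^d$ and for $k=1,\ldots,K$, the channel is
\begin{equation}\label{eq:model}
T=X+g\tp S,\qquad Y_k=T+W_k,\qquad B_k=H_kS+V_k,\qquad Z=T+W_e .
\end{equation}
Receiver $k$ observes the output $Y_k$ and the side information $B_k$. The eavesdropper observes $Z$. The matrix $H_k$ is nonzero and has full row rank, and $V_k\sim\mc N(0,\Gamma_k)$ with $\Gamma_k\succeq0$. The noises $W_k$ and $W_e$ are Gaussian with variances $N_k>0$ and $N_e\ge0$. The state and the noises are mutually independent and i.i.d.\ in time. Except in Sec.~\ref{sec:general}, we assume that
\begin{equation}\label{eq:regime}
N_1=\cdots=N_K=N\ \ge\ N_e .
\end{equation}

\begin{definition}
A code of length $n$ consists of an encoder and $K$ decoders. The messages $M=(M_1,\ldots,M_K)$ are uniform on a finite set $\mc M=\mc M_1\times\cdots\times\mc M_K$ and independent of the state and the noises. The encoder maps $(M,S^n)$, possibly at random, to a sequence $X^n$ with $\frac1n\sum_i\E X(i)^2\le P$, where $P>0$. Decoder $k$ maps $(Y_k^n,B_k^n)$ to an estimate $\hat M_k$.
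\end{definition}

\begin{definition}
A rate vector $(R_1,\ldots,R_K)$ is achievable if there is a sequence of codes such that
\[
\tfrac1n\log|\mc M_k|\to R_k\ \text{ for all }k,\qquad \Pr(\hat M\ne M)\to0,\qquad \tfrac1nI(M;Z^n)\to0 .
\]
The set $\mc R$ of achievable vectors, which is closed, is the secrecy capacity region.
\end{definition}

\subsection{Main result}

Let $c\in\R^d$ and $p\ge0$ satisfy $c\tp Qc+p\le P$. These parameters describe an input $X=c\tp S+X'$, where $X'\sim\mc N(0,p)$ is independent of $S$. Put
\begin{equation}\label{eq:param}
f=g+c,\qquad t=f\tp Qf+p,\qquad \kappa=\frac{Qf}{t+N},\qquad \theta=\frac{N}{p+N},
\end{equation}
\begin{equation}\label{eq:Sigma}
\Sigma=Q-\frac{Qff\tp Q}{t+N}=\Big(Q^{-1}+\frac{ff\tp}{p+N}\Big)^{-1},
\qquad\text{so that}\qquad \theta\,|\Sigma|=\frac{N}{t+N}\,|Q| .
\end{equation}
For this input, $t$ is the variance of $T$, $\kappa Y_k=\E[S|Y_k]$, and $\Sigma$ is the covariance of $S-\kappa Y_k$. For $D\succ0$, let
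\[
\psi_k(D)=\tfrac12\log\big|H_kDH_k\tp+\Gamma_k\big| .
\]

\begin{definition}\label{def:region}
Let $\mc R^*(N)$ be the set of nonnegative rate vectors for which there exist $(c,p)$ as above, a permutation $\pi$ of the receivers, and matrices
\begin{equation}\label{eq:chain}
\Sigma=D_0\succeq D_1\succeq\cdots\succeq D_K\succ0,\qquad |D_K|\ge\theta\,|\Sigma|,
\end{equation}
such that
\begin{equation}\label{eq:rates}
R_{\pi(k)}\le\psi_{\pi(k)}(D_{k-1})-\psi_{\pi(k)}(D_k),\qquad k=1,\ldots,K .
\end{equation}
\end{definition}

\begin{theorem}\label{th:main}
Under assumption (\ref{eq:regime}), the secrecy capacity region of the channel (\ref{eq:model}) is
\[
\mc R=\text{co }\mc R^*(N).
\]
In particular, it is the same for all $N_e\in[0,N]$. Each of its points is achieved by codes for which $I(M;T^n)\to0$.
\end{theorem}

We record three elementary facts. For positive definite $A$ and $J$, taking Schur complements gives
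\begin{equation}\label{eq:schur}
H\tp A^{-1}H\preceq J\iff HJ^{-1}H\tp\preceq A,
\end{equation}
and likewise with strict inequalities. The gradient of $2\psi_k$ is $G_k(D)=H_k\tp(H_kDH_k\tp+\Gamma_k)^{-1}H_k$, and (\ref{eq:schur}) shows that $G_k(D)\preceq D^{-1}$. Integrating along a segment, we get
\begin{equation}\label{eq:lip}
\psi_k(D)-\psi_k(D')\le\tfrac12\log\frac{|D|}{|D'|}\qquad\text{for }D\succeq D'\succ0,
\end{equation}
with strict inequality if $\Gamma_k\succ0$ and $D\ne D'$. Finally, the eigenvalues of $D^{-1}D'$ lie in $(0,1]$, so each is at least their product. Hence
\begin{equation}\label{eq:eig}
D'\succeq\frac{|D'|}{|D|}\,D\qquad\text{for }D\succeq D'\succ0 .
\end{equation}
In particular $D_K\succeq\theta\Sigma$ in (\ref{eq:chain}), and $\mc R^*(N)$ is compact.

\section{Interpretation}\label{sec:interp}

The rates (\ref{eq:rates}) are the dirty-paper rates \cite{CS,WSS} of a broadcast channel with $d$ transmit antennas. Its input $\hat S$ has covariance $\Sigma-D_K$, and its $k$-th output is
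\begin{equation}\label{eq:virtual}
H_k\hat S+\Xi_k,\qquad \Xi_k\sim\mc N(0,\,H_kD_KH_k\tp+\Gamma_k).
\end{equation}
The messages thus travel through the side information. The encoder cannot choose the state, but it can choose, from a public list, a code for (\ref{eq:virtual}) under which a part $\hat S$ of the state already encodes the messages. The physical channel only has to name this code. The list has rate $\frac12\log(|\Sigma|/|D_K|)$, and (\ref{eq:chain}) requires that this be at most Costa's rate $\frac12\log(1+p/N)$.

If the eavesdropper is removed, the capacity region is the simplex
\[
R_1+\cdots+R_K\le C_0:=\tfrac12\log(1+P/N),
\]
by \cite{Costa} and time sharing; for the converse, reveal $S$ to all receivers. Theorem~\ref{th:main} tells when secrecy has no cost.

\begin{corollary}\label{cor:free}
Under (\ref{eq:regime}), $\mc R$ is the whole simplex if and only if every $\Gamma_k$ is singular, that is, every receiver knows some nonzero linear function of the state exactly.
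\end{corollary}

\begin{IEEEproof}
Suppose that $\Gamma_kw=0$ with $w\neq0$, and let $u=H_k\tp w\ne0$. Take $c=0$, $p=P$, $\pi(1)=k$ and
\[
D_1=\cdots=D_K=\Sigma-(1-\theta)\,\frac{\Sigma uu\tp\Sigma}{u\tp\Sigma u}.
\]
Then $|D_K|=\theta|\Sigma|$ and $u\tp D_1u=\theta\,u\tp\Sigma u$. Apply (\ref{eq:eig}) to the matrices $H_kD_jH_k\tp+\Gamma_k$, $j=0,1$, and evaluate at $w$. This gives $\psi_k(D_0)-\psi_k(D_1)\ge\frac12\log(1/\theta)=C_0$, so the $k$-th corner of the simplex is achievable.

Conversely, $\mc R^*(N)$ lies in the simplex by (\ref{eq:lip}). A corner can therefore belong to its convex hull only if it belongs to $\mc R^*(N)$. When $\Gamma_k\succ0$, the strict form of (\ref{eq:lip}) excludes the $k$-th corner.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

Throughout this section, $Y=T+W$ denotes a generic output, with an independent noise $W\sim\mc N(0,N)$.

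\subsection{Achievability}

Fix parameters as in Definition~\ref{def:region}, and relabel the receivers so that $\pi$ is the identity. If $p=0$ all the rates vanish, so assume $p>0$. Replacing each $D_k$ by $(1-\varepsilon)D_k+\varepsilon\Sigma$ changes the rates arbitrarily little. By concavity of $\log|\cdot|$, it makes the determinant constraint strict. Writing $D=D_K$, we may thus assume that $|D|>\theta|\Sigma|$. We may also assume that each $R_k$ is either zero or strictly smaller than $\psi_k(D_{k-1})-\psi_k(D_k)$.

The first lemma is the central step. It shows that the part of the state which carries the messages can be taken independent of the noiseless signal $T$, at no cost in rate.

\begin{lemma}\label{lem:dec}
There are jointly Gaussian variables $(U,\hat S,T,S)$ such that:
\begin{enumerate}
\item[(a)] $S\sim\mc N(0,Q)$, and $X=T-g\tp S$ has variance $c\tp Qc+p$;
\item[(b)] $\hat S\sim\mc N(0,\Sigma-D)$ is independent of $(U,T)$;
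\item[(c)] $S-\kappa Y-\hat S$ has covariance $D$ and is independent of $(U,\hat S,Y)$;
\item[(d)] $I(U,\hat S;S)<I(U;Y)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $a=Qf/t$ and $\eta=tN/(t+N)$. From (\ref{eq:Sigma}) and $f\tp Qf=t-p$,
\[
\eta\,a\tp\Sigma^{-1}a=\frac{\eta}{t^2}\,(t-p)\Big(1+\frac{t-p}{p+N}\Big)=\theta\,\frac{t-p}{t}\le\theta .
\]
Together with (\ref{eq:eig}), this gives $\eta\,aa\tp\preceq\theta\Sigma\prec D$. Hence $D_*=D-\eta\,aa\tp$ is positive definite. Take independent variables $T\sim\mc N(0,t)$, $\hat S\sim\mc N(0,\Sigma-D)$ and $E\sim\mc N(0,D_*)$, and define
\[
S=aT+\hat S+E,\qquad U=T-v\tp E,\qquad\text{where } v=\eta D_*^{-1}a .
\]

Property (b) is clear. The covariance of $S$ is $\Sigma+(t-\eta)aa\tp=Q$, and $\E[ST]=Qf$. So $T-f\tp S$ is independent of $S$ and has variance $p$, which gives (a).

The error $\tilde T=T-\frac{t}{t+N}Y$ is independent of $Y$, and $\E\tilde T^2=\E[\tilde TT]=\eta$. We have $S-\kappa Y-\hat S=a\tilde T+E$. This vector has covariance $\eta\,aa\tp+D_*=D$ and is uncorrelated with $Y$ and $\hat S$. Its covariance with $U$ is $\eta a-D_*v=0$. This proves (c).

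Finally, $U=(1+v\tp a)T-v\tp(S-\hat S)$ with $v\tp a\ge0$, so $T$ is a function of $(U,\hat S,S)$. Therefore $I(U,\hat S;Y|S)=\frac12\log(1/\theta)$. By (c), $I(U,\hat S;S|Y)=\frac12\log(|\Sigma|/|D|)$. By (b), $I(U,\hat S;Y)=I(U;Y)<\infty$. Expanding $I(U,\hat S;S,Y)$ in the two possible orders, we obtain
\[
I(U;Y)-I(U,\hat S;S)=I(U,\hat S;Y|S)-I(U,\hat S;S|Y)=\tfrac12\log\frac{|D|}{\theta|\Sigma|}>0 .
\]
\end{IEEEproof}

Below, the distance between two laws is the total variation distance.

\begin{lemma}\label{lem:soft}
\textit{Soft covering \cite[Sec.~VII]{Cuff}.} Let $(U,A)$ be jointly Gaussian vectors and let $b>I(U;A)$. Draw a code-book of $\lceil e^{nb}\rceil$ independent sequences from $P_U^{\otimes n}$. Choose one of them uniformly and send it through $P_{A|U}^{\otimes n}$. Then the distance between $P_A^{\otimes n}$ and the law of the output given the code-book has an expectation that is exponentially small in $n$.
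\end{lemma}

Indeed, the one-shot bound of \cite{Cuff}, valid for general alphabets, bounds this expectation by $\Pr[\imath(U^n;A^n)>n\tau]+\frac12e^{n(\tau-b)/2}$, where $\imath$ is the information density. One takes $I(U;A)<\tau<b$ and applies the Chernoff bound.

We use the lemma as in the likelihood encoder of \cite{SCP}. We first describe an \emph{ideal} experiment, in which the state is generated from a uniformly chosen codeword. In the \emph{actual} experiment the state is i.i.d., and the encoder draws the other variables from their ideal conditional law given the state and the message. The distance between the two experiments is then the distance between the two laws of the state.

\begin{lemma}\label{lem:dpc}
There is a random code $\Theta$ of rates $(R_1,\ldots,R_K)$ for the channel (\ref{eq:virtual}), with codewords $\hat s^n(\Theta,m)$, such that $\hat s^n(\Theta,m)$ has exactly the law $\mc N(0,\Sigma-D)^{\otimes n}$ for every message vector $m$, and the error probability averaged over $\Theta$ tends to zero.
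\end{lemma}

\begin{IEEEproof}
This is successive dirty-paper coding \cite{Costa,CS}; we give the argument because the law of the codeword matters. Let $L_k\sim\mc N(0,D_{k-1}-D_k)$ be independent, with $\hat S=\sum_kL_k$ and $A_k=\sum_{j<k}L_j$. Output $k$ equals $O_k=H_k(A_k+L_k)+\Xi_k'$, where $\Xi_k'$ is independent of $(A_k,L_k)$ and has covariance $H_kD_kH_k\tp+\Gamma_k$. Let $\Phi_k(H_kL_k+\Xi_k')$ be the conditional mean of $L_k$ given $H_kL_k+\Xi_k'$, and let $U_k=L_k+\Phi_kH_kA_k$. Then $U_k-\Phi_kO_k$ is the estimation error, which is independent of $O_k$. With entropies taken on the range of $D_{k-1}-D_k$,
\[
I(U_k;O_k)-I(U_k;A_k)=h(L_k)-h(L_k|H_kL_k+\Xi_k')=\psi_k(D_{k-1})-\psi_k(D_k).
\]

The encoder works in $K$ stages, with independent randomness. Stage $k$ maps $A_k^n$ to $L_k^n$. If $R_k=0$, it draws $L_k^n$ as fresh Gaussian noise. Otherwise, choose $b_k$ with $I(U_k;A_k)<b_k<I(U_k;O_k)-R_k$, and draw i.i.d.\ codewords $U_k^n(m_k,j)$, $1\le j\le\lceil e^{nb_k}\rceil$. In the ideal experiment, $j$ is uniform, $A_k^n$ is generated from $U_k^n(m_k,j)$, and $L_k=U_k-\Phi_kH_kA_k$. Averaged over the code-book, $(A_k^n,L_k^n)$ then has its i.i.d.\ Gaussian law. If the later layers are fresh Gaussian noise, then $m_k$ is decoded reliably from $O_k^n$, by the channel coding theorem. The actual stage is the corresponding likelihood encoder.

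Fix $m$. By Lemma~\ref{lem:soft}, if $A_k^n$ is i.i.d., replacing stage $k$ by fresh Gaussian noise changes the law of $(A_k^n,L_k^n)$ by $o(1)$. It changes the joint law of all variables external to this stage by the same amount, because the stage sees the earlier ones only through $A_k^n$. Replacing the stages one after the other shows that every $A_k^n$, and the final codeword, is within $o(1)$ of its i.i.d.\ Gaussian law. We can then replace all stages except the $k$-th at a cost $o(1)$, which shows that decoder $k$ errs with probability $o(1)$. These bounds do not depend on $m$.

Finally, a maximal coupling modifies each codeword with probability $o(1)$ and makes its law exactly Gaussian. Let $\Theta$ consist of the code-books and of all the randomness used by the stages and by these couplings.
\end{IEEEproof}

We now describe the code for the channel (\ref{eq:model}). By Lemma~\ref{lem:dec}(d), we can fix $b$ with $I(U,\hat S;S)<b<I(U;Y)$. Fix also $\varepsilon>0$.
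\begin{itemize}
\item \emph{Code-book.} For $1\le\ell\le\lceil e^{nb}\rceil$, draw a sequence $U^n(\ell)$ from $P_U^{\otimes n}$ and a copy $\Theta_\ell$ of $\Theta$, all independently.
\item \emph{Ideal experiment.} The messages $M$ and the index $\ell$ are uniform and independent. The pair $(T^n,S^n)$ is generated from $\big(U^n(\ell),\hat s^n(\Theta_\ell,M)\big)$ through $P_{T,S|U,\hat S}^{\otimes n}$.
\item \emph{Encoder.} Given $(M,S^n)$, it draws $(\ell,T^n)$ from the ideal conditional law and sends $X=T-g\tp S$. If this sequence has energy larger than $n(P+\varepsilon)$, it sends zeros instead.
\item \emph{Decoder $k$.} It decodes $\ell$ from $Y_k^n$. It then applies the $k$-th decoder of $\Theta_\ell$ to the sequence $B_k-H_k\kappa Y_k$.
\end{itemize}

\textbf{Distance to the ideal experiment.} For each $m$, the pairs $\big(U^n(\ell),\hat s^n(\Theta_\ell,m)\big)$ are independent with law $P_{U,\hat S}^{\otimes n}$, by Lemma~\ref{lem:dpc} and Lemma~\ref{lem:dec}(b). Since $b>I(U,\hat S;S)$, Lemma~\ref{lem:soft} applies to the ideal law of $S^n$ given $M=m$. Also, in the ideal experiment averaged over the code-book, $X^n$ is i.i.d.\ Gaussian with variance at most $P$. The energy test therefore fails with exponentially small probability. Hence the distance $\delta_n$ between the actual and the ideal experiments, which is a function of the code-book, has an exponentially small expectation.

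\textbf{The error probability.} Consider the ideal experiment, averaged over the code-book. Since $b<I(U;Y)$, each receiver decodes $\ell$ reliably. Moreover,
\[
B_k-H_k\kappa Y_k=H_k\hat S+\big[H_k(S-\kappa Y_k-\hat S)+V_k\big].
\]
By Lemma~\ref{lem:dec}(c), the bracket is i.i.d.\ $\mc N(0,H_kDH_k\tp+\Gamma_k)$ and independent of $(\Theta_\ell,M)$. This is the channel (\ref{eq:virtual}), so the error probability tends to zero by Lemma~\ref{lem:dpc}. By Markov's inequality, we can fix code-books for which $\delta_n$ is exponentially small and the actual error probability tends to zero.

\textbf{The equivocation.} By Lemma~\ref{lem:dec}(b), $P_{T|U,\hat S}=P_{T|U}$. In the ideal experiment, $T^n$ is thus generated from $U^n(\ell)$ alone. It is exactly independent of $M$, for every code-book. The actual law of $(M,T^n)$ is therefore within $2\delta_n$ of the product of its marginals. Continuity of entropy on $\mc M$ and Jensen's inequality give, for large $n$,
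\[
I(M;Z^n)\le I(M;T^n)\le2\delta_n\log|\mc M|+h_2(2\delta_n)\longrightarrow0,
\]
where $h_2$ is the binary entropy function.

\textbf{The rates.} Appending $\lceil n\varepsilon/P\rceil$ channel uses with $X=0$ restores the power constraint and reveals nothing about $M$. Letting $\varepsilon\to0$ and using time sharing, we achieve every point of $\text{co }\mc R^*(N)$.

\subsection{Converse}

The converse rests on an extremal inequality for the virtual channel. We write $M^k=(M_1,\ldots,M_k)$.

\begin{lemma}\label{lem:ext}
Let $\Sigma\succ0$, $0<\theta\le1$ and $\mu_1\ge\cdots\ge\mu_K>0$. Let $(\tilde S^n,M,F)$ be any random variables, independent of the noises $V_k^n$, such that
\begin{equation}\label{eq:hyp}
\frac1n\sum_{i}\E\,\tilde S(i)\tilde S(i)\tp\preceq\Sigma,\qquad
\frac1n\,h(\tilde S^n|M,F)\ge\frac12\log\big(\theta\,|2\pi e\Sigma|\big).
\end{equation}
Put $I_k=\frac1nI(M_k;H_k\tilde S^n+V_k^n\,|\,M^{k-1},F)$. Then
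\begin{equation}\label{eq:ext}
\sum_k\mu_kI_k\le\max\ \sum_k\mu_k\big[\psi_k(D_{k-1})-\psi_k(D_k)\big],
\end{equation}
where the maximum is over the chains (\ref{eq:chain}).
\end{lemma}

\begin{IEEEproof}
If $\theta=1$, then (\ref{eq:hyp}) forces $I(\tilde S^n;M,F)=0$, and every $I_k$ vanishes. Let $\theta<1$. Take a maximizing chain, and put $\Delta_k=D_{k-1}-D_k$ and $\rho_k=\psi_k(D_{k-1})-\psi_k(D_k)$.

\emph{Step 1: optimality conditions.} The constraints (\ref{eq:chain}) are convex, and $D_k=(1-k\varepsilon)\Sigma$ is strictly feasible for small $\varepsilon>0$. The Karush--Kuhn--Tucker conditions are therefore necessary. They provide multipliers $\Lambda_k\succeq0$ with $\Lambda_k\Delta_k=\Delta_k\Lambda_k=0$, and a multiplier $\lambda\ge0$ for the constraint on $\log|D_K|$. With
\[
J_k=G_k(D_k)+\Lambda_k/\mu_k,\qquad J_k'=G_k(D_{k-1})+\Lambda_k/\mu_k,
\]
stationarity in $D_1,\ldots,D_K$ reads
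\begin{equation}\label{eq:kkt}
\mu_kJ_k=\mu_{k+1}J_{k+1}'\quad(k<K),\qquad \mu_KJ_K=\lambda D_K^{-1}.
\end{equation}
Since $G_K(D_K)\ne0$, we have $\lambda>0$. Hence $|D_K|=\theta|\Sigma|$.

The definition of $G_k$ gives $(I+G_k(D_k)\Delta_k)\,G_k(D_{k-1})=G_k(D_k)$ and $|I+G_k(D_k)\Delta_k|=e^{2\rho_k}$. Using $\Lambda_k\Delta_k=\Delta_k\Lambda_k=0$, we deduce
\begin{equation}\label{eq:J}
(I+J_k\Delta_k)J_k'=J_k,\qquad |I+J_k\Delta_k|=e^{2\rho_k}.
\end{equation}
By (\ref{eq:kkt}), (\ref{eq:J}) and downward induction on $k$, every $J_k$ is positive definite and $J_k'=(J_k^{-1}+\Delta_k)^{-1}$.

\emph{Step 2: the enhanced channel.} Since $D_K\ne\Sigma$, there is a largest index $j$ with $\Delta_j\ne0$. For $k\ge j$ we have $D_k=D_K$ and, by (\ref{eq:kkt}), $\mu_kJ_k=\lambda D_K^{-1}$. Take $x\ne0$ in the range of $\Delta_j$. Then $\Lambda_jx=0$, so
\[
\lambda\,x\tp D_K^{-1}x=\mu_j\,x\tp G_j(D_K)\,x\le\mu_j\,x\tp D_K^{-1}x .
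\]
Thus $\mu_j\ge\lambda$. Let $r\ge j$ be the largest index with $\mu_r\ge\lambda$. Define
\[
w_k=\mu_k,\quad \Omega_k=J_k^{-1}-D_k\quad(k\le r),\qquad w_{r+1}=\lambda,\quad\Omega_{r+1}=0 .
\]
The relations above become, for $k\le r$,
\begin{equation}\label{eq:prop}
D_k+\Omega_{k+1}=\frac{w_{k+1}}{w_k}\,(D_k+\Omega_k),\qquad
\rho_k=\frac12\log\frac{|D_{k-1}+\Omega_k|}{|D_k+\Omega_k|}.
\end{equation}
As $w_{k+1}\le w_k$, it follows that $\Omega_1\succeq\cdots\succeq\Omega_{r+1}=0$.

Let $\tilde O_k^n$ be $\tilde S^n$ plus an independent i.i.d.\ $\mc N(0,\Omega_k)$ noise. From $J_k\succeq G_k(D_k)$ and (\ref{eq:schur}), we get $H_k\Omega_kH_k\tp\preceq\Gamma_k$. So, for $k\le r$, the sequence $H_k\tilde S^n+V_k^n$ is a degraded version of $\tilde O_k^n$.

\emph{Step 3: entropy bounds.} Define
\[
\xi_{k,l}=\tfrac1n\,h(\tilde O_k^n|M^l,F)-\tfrac12\log|2\pi e(D_l+\Omega_k)| .
\]
These numbers are finite by (\ref{eq:hyp}). For $k\le r$, data processing and (\ref{eq:prop}) give
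\[
I_k\le\rho_k+\xi_{k,k-1}-\xi_{k,k}.
\]
For $k>r$ we have $\mu_k<\lambda$ and $\rho_k=0$. By data processing, (\ref{eq:hyp}) and $|D_r|=\theta|\Sigma|$,
\[
\sum_{k>r}\mu_kI_k\le\frac\lambda n\big[h(\tilde S^n|M^r,F)-h(\tilde S^n|M,F)\big]\le\lambda\,\xi_{r+1,r}.
\]
This also holds if $r=K$, when the sum is empty. Adding these bounds, we obtain
\begin{equation}\label{eq:tele}
\sum_{k=1}^K\mu_k(I_k-\rho_k)\le w_1\xi_{1,0}+\sum_{k=1}^r\big(w_{k+1}\xi_{k+1,k}-w_k\xi_{k,k}\big).
\end{equation}

The moment bound in (\ref{eq:hyp}) gives $\xi_{1,0}\le0$. Fix $k\le r$ and let $\alpha=w_{k+1}/w_k$. By (\ref{eq:prop}), $\tilde O_k^n$ can be realized as $\tilde O_{k+1}^n$ plus an independent Gaussian noise of covariance $(1-\alpha)(D_k+\Omega_k)$. Apply the conditional entropy power inequality \cite[Ch.~2]{EK} in dimension $nd$, and divide by $|2\pi e(D_k+\Omega_k)|^{1/d}$. This gives
\[
e^{2\xi_{k,k}/d}\ \ge\ \alpha\,e^{2\xi_{k+1,k}/d}+(1-\alpha)\ \ge\ e^{2\alpha\,\xi_{k+1,k}/d},
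\]
where the second step is convexity of the exponential. Hence $w_k\xi_{k,k}\ge w_{k+1}\xi_{k+1,k}$, and the right side of (\ref{eq:tele}) is at most zero.
\end{IEEEproof}

Let now $(R_1,\ldots,R_K)$ be achievable. Fix positive weights, and relabel the receivers so that $\mu_1\ge\cdots\ge\mu_K$. For the code of length $n$, define
\[
c=Q^{-1}\,\frac1n\sum_i\E[S(i)X(i)],\qquad p=\frac1n\sum_i\E\big(X(i)-c\tp S(i)\big)^2 .
\]
Then $c\tp Qc+p\le P$. The time-averaged second moments of $(S,Y)$ are those of the Gaussian input used in (\ref{eq:param}). In particular, $Y$ has average power $t+N$, and $\tilde S=S-\kappa Y$ has average second moment matrix $\Sigma$. Since $S^n$ is independent of $M$,
\begin{align*}
h(\tilde S^n|M,Y^n)&=h(S^n)+h(Y^n|S^n,M)-h(Y^n|M)\\
&\ge\frac n2\log|2\pi eQ|+\frac n2\log\frac{N}{t+N}
=\frac n2\log\big(\theta\,|2\pi e\Sigma|\big),
\end{align*}
where the last equality is (\ref{eq:Sigma}). So (\ref{eq:hyp}) holds with $F=Y^n$.

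The message $M_k$ can be decoded from $(Y^n,B_k^n)$. Given $Y^n$, observing $B_k^n$ is equivalent to observing $H_k\tilde S^n+V_k^n$. Fano's inequality thus gives
\[
R_k\le\tfrac1nI(M_k;Y^n|M^{k-1})+I_k+o(1).
\]
Multiplying by $\mu_k$, summing, and applying Lemma~\ref{lem:ext}, we obtain
\begin{equation}\label{eq:support}
\sum_k\mu_kR_k\le\max_{R'\in\mc R^*(N)}\sum_k\mu_kR_k'+\frac{\mu_1}{n}I(M;Y^n)+o(1).
\end{equation}
Since $N_e\le N$, we have $I(M;Y^n)\le I(M;Z^n)=o(n)$, and the last two terms vanish. By continuity, the resulting inequality holds for all nonnegative weights. The set $\text{co }\mc R^*(N)$ is compact, convex, and stable under decreasing the rates. It therefore contains $(R_1,\ldots,R_K)$. This completes the proof of Theorem~\ref{th:main}.

\section{Two Gaussian examples}\label{sec:examples}

We return to the two channels of \cite[Sec.~V]{LZL}, under assumption (\ref{eq:regime}). The side information is now observed with a noise of variance $\nu$. By Corollary~\ref{cor:free}, secrecy has no cost when $\nu=0$, however weak the perturbations are, and it has a cost when $\nu>0$. The two examples differ in what happens to this cost as the perturbations grow.

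\subsection{A single perturbation cannot compensate for the eavesdropper}

Let $K=d=1$, with
\[
Y_1=X+S+W_1,\qquad B_1=S+V_1,\qquad Z=X+S+W_e,\qquad V_1\sim\mc N(0,\nu).
\]
The case $\nu=0$ is the channel of \cite[Sec.~V-B]{LZL}.

\begin{corollary}\label{cor:single}
For $N_e\le N$, the secrecy capacity of this channel is $\frac12\log(1+\gamma)$, where
\[
\gamma=\frac{2P}{\omega+\sqrt{\omega^2-4P\nu^2/Q}},\qquad \omega=N+\nu+\frac{\nu(P+N)}{Q}.
\]
If $\nu>0$, then $\gamma<P/(N+\nu)$ for every $Q$, and $\gamma\to P/(N+\nu)$ as $Q\to\infty$.
\end{corollary}

\begin{IEEEproof}
The best choice in (\ref{eq:chain}) is $D_1=\theta\Sigma$. It gives the rate
\begin{equation}\label{eq:scalar}
\frac12\log\frac{\Sigma+\nu}{\theta\Sigma+\nu}
=\frac12\log\Big(1+\frac{p}{N+\nu f^2+\nu(p+N)/Q}\Big).
\end{equation}
This increases with $p$, so we take $p=P-c^2Q$. With $f=1+c$, the last fraction becomes $(P-c^2Q)/(\omega+2\nu c)$. Since $\omega>2\nu\sqrt{P/Q}$, the number $\gamma$ is well defined. It is the smallest positive root of $\phi(x)=P-\omega x+\nu^2x^2/Q$. Therefore
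\[
P-c^2Q-\gamma(\omega+2\nu c)=-Q\,(c+\gamma\nu/Q)^2\le0 .
\]
Equality holds at $c=-\gamma\nu/Q$, which is feasible because then $p=\gamma\sqrt{\omega^2-4P\nu^2/Q}>0$. For $\nu>0$ one checks that $\phi(P/(N+\nu))<0$, which gives the strict bound. The limit follows from the formula.
\end{IEEEproof}

Under a very strong perturbation, the noise of the side information is thus added to the channel noise. Note also that $c<0$ when $\nu>0$. Unlike Costa's encoder, the optimal encoder spends power on cancelling the state, as in state masking \cite{MS}. If instead the state does not enter the channel ($g=0$), then $c=0$ is optimal in (\ref{eq:scalar}). We recover the secret message rate of \cite[Prop.~4]{PER} for a stronger eavesdropper.

\subsection{Several perturbations can, in the limit}

Let $d=K\ge2$, and let $S_1,\ldots,S_K$ be independent with variance $q$. The channel is
\[
T=X+S_1+\cdots+S_K,\qquad B_k=S_k+V_k,\qquad V_k\sim\mc N(0,\nu).
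\]
For $K=2$ and $\nu=0$, each receiver can subtract its own state, and this is the channel of \cite[Sec.~V-A]{LZL} with uncorrelated states. Define
\[
\varphi_s(x)=\frac12\log\frac{s+\nu}{se^{-2x}+\nu},\qquad
s_k=q\,\frac{(K-k)q+P+N}{(K-k+1)q+P+N}.
\]
For $x\ge0$, the function $\varphi_s(x)$ is nondecreasing in $s$ and in $x$. It is concave in $x$, with slope $s/(s+\nu)$ at $x=0$.

\begin{corollary}\label{cor:multi}
Assume (\ref{eq:regime}) and $\nu>0$. For all $x_1,\ldots,x_K\ge0$ with $\sum_kx_k\le C_0$, the rates $R_k=\varphi_{s_k}(x_k)$ are achievable. Every achievable vector satisfies $R_k\le\varphi_q(x_k)$ for some such $x_1,\ldots,x_K$. Consequently, the other parameters being fixed:
\begin{enumerate}
\item[(i)] as $q\to\infty$, the region $\mc R$ converges to the simplex $\sum_kR_k\le C_0$;
\item[(ii)] as $K\to\infty$, the secrecy sum capacity converges to $\frac{q}{q+\nu}\,C_0$.
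\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $c=0$, $p=P$ and, with $e_k$ the $k$-th basis vector,
\[
D_k=D_{k-1}-(1-e^{-2x_k})\,\frac{D_{k-1}e_ke_k\tp D_{k-1}}{e_k\tp D_{k-1}e_k}.
\]
This step multiplies both the determinant and the $(k,k)$ entry by $e^{-2x_k}$. It is the update of a conditional covariance after observing $S_k$ in independent Gaussian noise. Hence $e_k\tp D_{k-1}e_k\ge\text{Var}(S_k|Y,S_1,\ldots,S_{k-1})=s_k$, and receiver $k$ obtains at least $\varphi_{s_k}(x_k)$.

Conversely, take a chain (\ref{eq:chain}), relabel so that $\pi$ is the identity, and let $x_k=\frac12\log(|D_{k-1}|/|D_k|)$. Then $\sum_kx_k\le C_0$. From (\ref{eq:eig}) and $D_{k-1}\preceq qI$ we get $R_k\le\varphi_q(x_k)$. By concavity, this bound extends to the convex hull.

For (i), $s_1\ge q/2$ gives $\varphi_{s_1}(C_0)\to C_0$, and we conclude by symmetry and time sharing. For (ii), the upper bound follows from $\varphi_q(x)\le xq/(q+\nu)$. For the lower bound, take $x_k=C_0/K$ and fix $s<q$. The number of indices with $s_k<s$ is bounded independently of $K$, so the lower limit of the sum rate is at least $C_0\,s/(s+\nu)$. Let $s\to q$.
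\end{IEEEproof}

The contrast with Corollary~\ref{cor:single} arises because the state observed by one receiver is hidden from the eavesdropper by the other states. Asymmetry also creates a broadcast gain that does not exist without secrecy. Serving one receiver at a time yields at most $\frac12\log(1+q/\nu)$ at any power, whereas the limit in (ii) is unbounded in $P$.

\section{The case of arbitrary noise variances}\label{sec:general}

We now drop assumption (\ref{eq:regime}). We no longer obtain the exact region, but the gap does not depend on the power, the state, the side information or the number of receivers. Let $N_-=\min_kN_k$ and $N_+=\max_kN_k$.

\begin{theorem}\label{th:gap}
For all $N_1,\ldots,N_K>0$ and $N_e\ge0$, we have $\text{co }\mc R^*(N_+)\subseteq\mc R$. Conversely, every point of $\mc R$ is the sum of a point of $\text{co }\mc R^*(N_+)$ and of a nonnegative vector whose coordinates add up to at most
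\[
\zeta=\frac12\log\frac{N_+}{N_-}+\frac12\log\frac{\max(N_e,N_-)}{N_-}.
\]
\end{theorem}

\begin{IEEEproof}
The inner bound follows from Theorem~\ref{th:main}, since the receivers can add noise to their outputs and the codes are secure against $T^n$.

For the converse, let $Y=T+W$ have noise variance $N_-$. Every $Y_k$ is a degraded version of $Y$, so (\ref{eq:support}) holds with $N=N_-$. If $N_e\le N_-$, then $I(M;Y^n)=o(n)$. Otherwise, write $Z=Y+W'$ with an independent Gaussian noise $W'$. Then
\[
I(M;Y^n)-I(M;Z^n)\le I(T^n;Y^n|Z^n)\le n\big[h(W')-h(W|W+W')\big]=\frac n2\log\frac{N_e}{N_-}.
\]

Next we compare $\mc R^*(N_-)$ with $\mc R^*(N_+)$. Fix $(c,p)$, and let $\Sigma_-$ and $\Sigma_+$ be given by (\ref{eq:Sigma}) for the two variances. Then $\Sigma_+\succeq\Sigma_-$. The lower bounds on $|D_K|$ are $\tau_\pm=|Q|N_\pm/(t+N_\pm)$, and $\tau_+/\tau_-\le N_+/N_-$. Take a chain for $N_-$. If $|\Sigma_-|\le\tau_+$, its sum rate is at most $\frac12\log(N_+/N_-)$ by (\ref{eq:lip}), and we compare it with the zero vector. Otherwise, follow the polygonal path $D_0,D_1,\ldots,D_K$. If the determinant reaches $\tau_+$ at some point, replace all later matrices of the chain by that point. By (\ref{eq:lip}), the rates decrease by at most $\frac12\log(\tau_+/\tau_-)$ in total. Replacing $D_0$ by $\Sigma_+$ decreases no rate and gives a chain for $N_+$.

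Combining these bounds, every achievable vector satisfies
\[
\sum_k\mu_kR_k\le\max_{R'\in\mc R^*(N_+)}\sum_k\mu_kR_k'+\zeta\,\max_k\mu_k
\]
for all nonnegative weights. The right side is the support function of the sum of $\text{co }\mc R^*(N_+)$ and the simplex of size $\zeta$. This sum is compact, convex and stable under decreasing the rates, so it contains $\mc R$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We have determined the secrecy capacity region of the scalar Gaussian broadcast wiretap channel with noisy asymmetric side information, for any number of equally noisy receivers and an eavesdropper whose channel is at least as good and who has no side information. In the optimal scheme, the side information acts as a multi-antenna broadcast channel, and the physical channel selects the code used on it. In this regime secrecy has no cost exactly when every receiver knows some linear function of the state without noise.

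For unequal receivers or a weaker eavesdropper, we obtain the region only within the gap of Theorem~\ref{th:gap}. Vector inputs and side information at the eavesdropper are not covered. For vector inputs, the inequality $\eta\,aa\tp\preceq\theta\Sigma$ in Lemma~\ref{lem:dec}, which uses that $T$ is a scalar, would need a substitute.

\end{document}
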